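# A sharp spectral approximation ratio for positive semidefinite binary quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $x^TQx$ over $\{-1,1\}^n$, where $Q$ is positive semidefinite with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $0<\lambda_n\le\kappa\lambda_{k+1}$ for some $k\ge1$ and $\kappa>1$. Lu, Wang and Xing obtained the approximation ratio $\kappa$. We identify the optimal ratio $\rho(\kappa)$ as the value of an explicit variational problem and prove $0.423\kappa<\rho(\kappa)\le0.45\kappa+0.55$. A randomized algorithm attains $(1+\varepsilon)\rho(\kappa)$ by solving $\mathcal O(k/\varepsilon)^{k/2}\log n$ semidefinite programs. Every constant ratio below $\rho(\kappa)$ is NP-hard to attain, for each fixed $k\ge1$ and $\kappa>1$. The algorithm is based on an improved lower bound, whose worst case ratio on these matrices is exactly $\rho(\kappa)$.

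**Keywords** Quadratic integer programming · Lower bound · Approximation algorithm · Spectral decomposition · Hardness of approximation

## 1 Introduction

For a real symmetric matrix $Q$ of order $n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, we study the problem

$$\begin{aligned}\gamma=\min\quad&x^TQx\\ \text{s.t.}\quad&x\in\{-1,1\}^n.\end{aligned}\tag{QIP}$$

It contains Max-Cut and is therefore NP-hard, so one looks for computable lower bounds and for approximate solutions.

Allemand et al. [1] solved (QIP) in polynomial time when $Q$ is negative semidefinite of fixed rank. Halikias et al. [10] applied this to the $k$ lowest eigenvectors of a general $Q$ and obtained a lower bound $\gamma_k$. Lu, Wang and Xing [13] added a semidefinite estimate $d_k$ of the discarded part. For positive definite $Q$, they also proved that an optimal solution of the low rank problem has approximation ratio at most $\lambda_n/\lambda_{k+1}$ [13, Theorem 7]. For $k>2$, that solution is found among $\mathcal O(n^{k-1})$ vertices of a zonotope. Further spectral lower bounds appear in [4,18]. Recent analyses of spectral truncation [16,17] give additive errors of order $n$ times the norm of the discarded part.

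Suppose that $Q\succeq0$ and $0<\lambda_n\le\kappa\lambda_{k+1}$. When $k=0$, Nesterov's $2/\pi$ theorem [14], applied to $\lambda_nI-Q$, gives the better ratio

$$\rho_0(\kappa)=\frac2\pi+\Big(1-\frac2\pi\Big)\kappa .$$

For $k\ge1$ this argument fails, because $\gamma$ can be far smaller than $n\lambda_{k+1}$.

For quadratic integer programs with positive semidefinite objectives, Guruswami and Sinop [9] obtained the ratio $(1+\varepsilon)/\min\{1,\tilde\lambda_{k+1}\}$ in time $n^{\mathcal O(k/\varepsilon^2)}$. Here $\tilde\lambda_{k+1}$ refers to the objective matrix scaled to unit diagonal. This guarantee is strong for matrices with a small diagonal. However, the hypothesis above gives only $\tilde\lambda_{k+1}\ge1/\kappa$, so as a function of $\kappa$ the ratio is again about $\kappa$. We know of no earlier improvement of this dependence on $\kappa$ for $k\ge1$.

We determine the optimal dependence $\rho(\kappa)$ for every $\kappa>1$ and every fixed $k\ge1$. The ratio $(1+\varepsilon)\rho(\kappa)$ is attained by a randomized algorithm in which the exponent of $n$ does not depend on $k$ (Theorem 3). Every constant below $\rho(\kappa)$ is NP-hard to attain (Theorem 5). Moreover,

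$$\max\{\rho_0(\kappa),\,0.423\kappa\}<\rho(\kappa)\le0.45\kappa+0.55$$

(Theorem 6). Thus more than half of the relative error $\kappa-1$ in [13] can be removed, but a single small eigenvalue already puts Nesterov's ratio out of reach.

Several tools come from earlier work. An auxiliary unit vector is used for low rank problems in [11], and eigenspace enumeration is combined with semidefinite programming, for additive guarantees, in [3]. Our rounding is a threshold rounding in the spirit of [12], and our enumeration uses volume sampling [6]. The principle that rounding, integrality gaps and hardness should match is due to Raghavendra [15]. Our reduction is a biased version of that of Briët, Regev and Saket [5], which builds on [8].

Section 2 reduces the problem to matrices with one small eigenvalue. Section 3 gives the lower bound and Sect. 4 the algorithm. Matching worst case instances are constructed in Sect. 5, and $\rho(\kappa)$ is estimated in Sect. 6.

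## 2 Spectral decomposition

Throughout, $1\le k\le n-1$, $\|\cdot\|$ is the Euclidean norm, $\operatorname{sign}(0)=1$, and $g$ is a standard normal variable. For a symmetric matrix $H$, write

$$\mathcal E=\{X\succeq0:\ X_{ii}=1\text{ for all }i\},\qquad s(H)=\min_{X\in\mathcal E}\langle H,X\rangle .$$

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $Q$ for $\lambda_1,\dots,\lambda_n$, and put

$$V=[v_1,\dots,v_k],\qquad F=V\operatorname{diag}\big(\sqrt{\lambda_{k+1}-\lambda_i}\big)_{i\le k},\qquad R_k=\sum_{i>k}(\lambda_i-\lambda_{k+1})v_iv_i^T .$$

Then $Q=\lambda_{k+1}I+R_k-FF^T$. In this notation the quantities of [10,13] are

$$\gamma_k=n\lambda_{k+1}-\max_{x\in\{-1,1\}^n}\|F^Tx\|^2,\qquad d_k=s(R_k),$$

where the second formula uses semidefinite duality.

For a unit vector $p\in\mathbb R^k$, define

$$Q_p=Q+F(I-pp^T)F^T=\lambda_{k+1}I+R_k-(Fp)(Fp)^T.\tag{1}$$

**Lemma 1** *We have $Q\preceq Q_p\preceq\lambda_nI$, and the second smallest eigenvalue of $Q_p$ is at least $\lambda_{k+1}$. For every $x\in\mathbb R^n$,*

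$$x^TQ_px=x^TQx+\operatorname{dist}(F^Tx,\mathbb Rp)^2.\tag{2}$$

*Proof* The first expression in (1) gives (2), and hence $Q\preceq Q_p$. The spectrum of $\lambda_{k+1}I+R_k$ lies in $[\lambda_{k+1},\lambda_n]$. The second expression subtracts from this matrix a positive semidefinite matrix of rank at most one, so the other claims follow by interlacing. □

## 3 Improved lower bounds

Define

$$\ell_k=\min_{\|p\|=1}s(Q_p).$$

Unlike $\gamma_k+d_k$, this bound evaluates the low rank part and the remaining part at a common matrix $X$.

**Theorem 1** *For every symmetric $Q$,*

$$\gamma_k+d_k\le\ell_k\le\gamma,\qquad s(Q)=\ell_1\le\ell_2\le\dots\le\ell_{n-1}=\gamma .$$

*Proof* Let $x^*$ solve (QIP), and choose $p$ with $F^Tx^*\in\mathbb Rp$. By (2), $s(Q_p)\le\gamma$.

For any unit $p$ and $X\in\mathcal E$, the entries of $X$ lie in $[-1,1]$. Therefore

$$(Fp)^TX(Fp)\le\|Fp\|_1^2=\max_{x\in\{-1,1\}^n}(p^TF^Tx)^2\le\max_{x\in\{-1,1\}^n}\|F^Tx\|^2 .$$

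With (1), this gives $\langle Q_p,X\rangle\ge\gamma_k+d_k$.

For fixed $X$, the number $\min_p\langle Q_p,X\rangle-\langle Q,X\rangle$ is the sum of all eigenvalues of $X^{1/2}FF^TX^{1/2}$ except the largest. The matrix $FF^T$ is nondecreasing in $k$ in the semidefinite order, so $\ell_k$ is nondecreasing. Finally, $Q_p=Q$ when $k=1$, and $R_{n-1}=0$ gives $\gamma_{n-1}+d_{n-1}=\gamma$. □

*Remark* Let $\mathcal N$ be a $\delta$-net of the unit sphere of $\mathbb R^k$. For fixed $k$, it can be taken to have $\mathcal O(\delta^{1-k})$ points. Then

$$\ell_k\le\min_{p\in\mathcal N}s(Q_p)\le\ell_k+\delta^2n(\lambda_{k+1}-\lambda_1).$$

Indeed, in an optimal pair $(p,X)$ the vector $p$ is a leading eigenvector of $F^TXF$. Replacing it by a nearest point of $\mathcal N$ costs at most $\delta^2\lambda_{\max}(F^TXF)\le\delta^2n(\lambda_{k+1}-\lambda_1)$. Thus one can compute certified lower bounds arbitrarily close to $\ell_k$.

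*Example 1* For the instance in [13, Sect. 5], the table given there shows $s(Q)=\gamma_0+d_0\approx-438.7$. The values of $\gamma_k+d_k$ for $k=1,2,3$ are about $-447.9$, $-449.0$ and $-449.0$. By Theorem 1, $\ell_k$ is strictly larger in all three cases.

## 4 Approximation algorithm

Fix $\kappa>1$ and put

$$\eta=\frac1{\kappa-1},\qquad\beta=1-\frac1\kappa=\frac1{1+\eta}.$$

For real $a,b$ and $c\ge0$, let

$$A_c(a,b)=\mathbb E_g\big(1-|a+cbg|\big)^2+\eta c^2b^2,\qquad B(a,b)=\big(1-\sqrt{a^2+b^2}\big)^2+\eta b^2 .$$

Both functions are even in $a$ and in $b$. Call a number $\theta$ *admissible* if some random variable $c\ge0$ satisfies

$$\mathbb E_c\,A_c(a,b)\le\theta B(a,b)\qquad\text{for all }a,b\ge0.\tag{3}$$

Define

$$\rho(\kappa)=\inf\{\theta:\theta\text{ is admissible}\}.\tag{4}$$

This is the value of a linear program over probability measures on the half-line. It is finite by Theorem 6, whose proof uses only the definition. Taking $a=b=0$ in (3), and then $a=0$ and $b\to\infty$ with Fatou's lemma, gives

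$$\theta\ge1,\qquad\mathbb E\,c^2\le\theta.\tag{5}$$

**Rounding procedure.** The input is a symmetric matrix $H$ with $0\preceq H\preceq I$ and a matrix $X\in\mathcal E$.

1. Let $v$ be an eigenvector of $H$ for its smallest eigenvalue. Put $z=Xv/\sqrt{v^TXv}$, or $z=0$ if $Xv=0$.
2. Put $\Xi=X-zz^T$ and draw $\xi\sim N(0,\Xi)$.
3. Among the vectors $x(c)=\operatorname{sign}\big((I-H)(z+c\xi)\big)$ with $c\ge0$, return one that minimizes $x^THx$.

The Cauchy–Schwarz inequality gives $\Xi\succeq0$, and by construction $\Xi v=0$. Each coordinate of $x(c)$ changes at most once as $c$ grows, so step 3 compares at most $n+1$ vectors. In particular, the procedure does not need to know a solution of (3).

**Lemma 2** *Suppose that the second smallest eigenvalue of $H$ is at least $1/\kappa$. There are real numbers $a_i,b_i$ and $T_0,T_1\ge0$ such that, for every $c\ge0$,*

$$\langle H,X\rangle\ge\sum_{i=1}^nB(a_i,b_i)+T_0+T_1,\tag{6}$$

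$$\mathbb E_\xi\,x(c)^THx(c)\le\sum_{i=1}^nA_c(a_i,b_i)+T_0+c^2T_1.\tag{7}$$

*Proof* Put $G=I-H$ and

$$a_i=(Gz)_i,\qquad b_i=\sqrt{(G\Xi G)_{ii}},\qquad T_0=z^THGz,\qquad T_1=\langle HG-\eta G^2,\Xi\rangle .$$

The matrices $H$ and $G$ commute and are positive semidefinite, so $T_0\ge0$. On the invariant subspace $v^\perp$ we have $H\succeq\kappa^{-1}I=\eta\beta I\succeq\eta G$. The range of $\Xi$ lies in this subspace, so $T_1\ge0$. Note also that

$$\langle HG,\Xi\rangle=T_1+\eta\sum_ib_i^2.\tag{8}$$

Write $X=YY^T$. The $i$th rows of $Y$ and $GY$ have lengths $1$ and $\sqrt{a_i^2+b_i^2}$, respectively. Hence

$$\langle H^2,X\rangle=\|Y-GY\|_F^2\ge\sum_i\Big(1-\sqrt{a_i^2+b_i^2}\Big)^2 .$$

Since $H=H^2+HG$, this and (8) prove (6).

For $y\in\mathbb R^n$ and $x=\operatorname{sign}(Gy)$, the inequality $(x-y)^TG(x-y)\ge0$ gives

$$x^THx\le n-2x^TGy+y^TGy=\sum_i\big(1-|(Gy)_i|\big)^2+y^THGy .$$

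Take $y=z+c\xi$. Then $(Gy)_i$ has the law of $a_i+cb_ig$, and $\mathbb E\,y^THGy=T_0+c^2\langle HG,\Xi\rangle$. Now (8) gives (7). □

**Theorem 2** *Let $Q\succeq0$ and $0<\lambda_n\le\kappa\lambda_{k+1}$. For any unit $p\in\mathbb R^k$ and any $X\in\mathcal E$, the rounding procedure applied to $(Q_p/\lambda_n,X)$ returns a vector $\tilde x$ with*

$$\mathbb E\,\tilde x^TQ\tilde x\le\rho(\kappa)\langle Q_p,X\rangle .$$

*In particular, $\ell_k\le\gamma\le\rho(\kappa)\ell_k$.*

*Proof* By Lemma 1, Lemma 2 applies to $H=Q_p/\lambda_n$. Let $c$ and $\theta$ satisfy (3), with $c$ independent of $\xi$. The output is at least as good as $x(c)$. Thus (7), (3), (5) and (6) give

$$\mathbb E\,\tilde x^TH\tilde x\le\theta\sum_iB(a_i,b_i)+T_0+\theta T_1\le\theta\langle H,X\rangle .$$

Use $Q\preceq Q_p$ and take the infimum over admissible $\theta$. □

It remains to find a good $p$. Since $\gamma$ may be very small, an additive error of order $n\lambda_{k+1}$ is not acceptable. We first locate an optimal solution roughly, using $k$ of its coordinates. For a set $S$ of indices, $V_S$ and $w_S$ denote the corresponding rows of $V$ and entries of $w$.

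**Lemma 3** [6] *A $k$-element set $S$ can be drawn with probability $\det(V_S)^2$ in polynomial time. If $V^Tw=0$, then $\mathbb E\|V_S^{-1}w_S\|^2\le k\|w\|^2$.*

*Proof* The sampling algorithm is given in [6]; we recall the proof of the inequality. Let $V^{(j)}$ be $V$ with column $j$ replaced by $w$. By Cramer's rule and the Cauchy–Binet formula,

$$\mathbb E\,(V_S^{-1}w_S)_j^2\le\sum_S\det\big(V_S^{(j)}\big)^2=\det\big((V^{(j)})^TV^{(j)}\big)=\|w\|^2 .$$

Sum over $j$. □

**Algorithm.** The input is $Q$, $k$ and $\delta\in(0,1)$.

1. Draw $S$ as in Lemma 3. For each $\zeta\in\{-1,1\}^k$, put $y_\zeta=V_S^{-1}\zeta$ and record $\operatorname{sign}(Vy_\zeta)$.
2. Run through all $\zeta$, all radii $r=2^j/\sqrt{4k+1}\le2\sqrt n$ with $j=0,1,\dots$, and all points $y\in y_\zeta+r\sqrt{\delta/k}\,\mathbb Z^k$ with $\|y-y_\zeta\|\le3r\sqrt k$. For each such point:
   - choose a unit vector $p$ with $F^TVy\in\mathbb Rp$;
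   - find $X\in\mathcal E$ with $\langle Q_p,X\rangle\le s(Q_p)+\delta\lambda_{k+1}/(4k+1)$;
   - round $(Q_p/\lambda_n,X)$ independently $\lceil4/\delta\rceil$ times and record the outputs.
3. Return the recorded vector with the least objective value.

As usual for spectral methods, we treat eigenvectors, square roots and random samples as exact when counting operations. The semidefinite programs need only the stated accuracy.

**Theorem 3** *Let $Q\succeq0$, $0<\lambda_n\le\kappa\lambda_{k+1}$ and $0<\varepsilon<1$. With $\delta=\varepsilon/5$, the algorithm returns, with probability at least $2/3$, a vector $\tilde x\in\{-1,1\}^n$ such that*

$$\tilde x^TQ\tilde x\le(1+\varepsilon)\rho(\kappa)\gamma .$$

*It solves at most $(Ck/\varepsilon)^{k/2}\log n$ semidefinite programs of order $n$, where $C$ is an absolute constant. The remaining work is polynomial in $n$ and $1/\varepsilon$ per program.*

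*Proof* Write an optimal solution as $x^*=Vy^*+w$ with $V^Tw=0$. Since $Q\succeq0$,

$$\gamma\ge\lambda_{k+1}\|w\|^2.\tag{9}$$

For $\zeta=x^*_S$ we have $y_\zeta-y^*=V_S^{-1}w_S$. By Lemma 3 and Markov's inequality, $\|y_\zeta-y^*\|\le2\sqrt k\|w\|$ with probability at least $3/4$. Assume this event. Then

$$\|Vy_\zeta-x^*\|^2\le(4k+1)\|w\|^2 .$$

If the right side is less than $1$, step 1 records $x^*$ itself.

Otherwise, step 2 uses a radius with $\|w\|\le r\le2\|w\|$. For this radius, the grid point $y$ nearest to $y^*$ satisfies $\|y-y^*\|\le r\sqrt\delta/2\le\sqrt\delta\|w\|$. It lies within $3r\sqrt k$ of $y_\zeta$, so it is visited. For the corresponding $p$, (2) and (9) give

$$s(Q_p)\le\gamma+\|F^TV(y^*-y)\|^2\le\gamma+\delta\lambda_{k+1}\|w\|^2\le(1+\delta)\gamma .$$

In the present case (9) also gives $\lambda_{k+1}/(4k+1)\le\gamma$, so $\langle Q_p,X\rangle\le(1+2\delta)\gamma$.

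By Theorem 2 and Markov's inequality, one rounding exceeds $(1+\delta)(1+2\delta)\rho(\kappa)\gamma$ with probability at most $1/(1+\delta)$. All repetitions do so with probability at most $1/16$. Since $(1+\delta)(1+2\delta)\le1+\varepsilon$ and $\frac34\cdot\frac{15}{16}>\frac23$, the guarantee follows.

There are $2^k$ choices of $\zeta$ and $\mathcal O(\log n)$ radii. For each pair, the grid points correspond to the integer points in a ball of radius $3k/\sqrt\delta$. The unit cubes centred at these points lie in a ball of radius $4k/\sqrt\delta$, whose volume is at most $(32\pi ek/\delta)^{k/2}$. □

*Remark* The guarantee also holds with the eigenvalues of $D^{-1}QD^{-1}$ in place of those of $Q$, for any positive diagonal matrix $D$. The variables then take the values $\pm D_{ii}$, and the relaxation has $X_{ii}=D_{ii}^2$. In Lemma 2, replace $B(a_i,b_i)$ by $D_{ii}^2B(a_i/D_{ii},b_i/D_{ii})$, and do the same for $A_c$. In the algorithm, let the radii run from $\min_iD_{ii}/\sqrt{4k+1}$ to $2\|D\|_F$. The proofs are otherwise unchanged.

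For example, Minimum Uncut is (QIP) for the signless Laplacian, whose normalized eigenvalues $\tilde\lambda_i$ are at most $2$. With Theorem 6, the ratio becomes $(1+\varepsilon)(0.55+0.9/\tilde\lambda_{k+1})$. This is below the ratio $(1+\varepsilon)/\tilde\lambda_{k+1}$ of [9] when $0<\tilde\lambda_{k+1}<2/11$.

## 5 Worst case instances

We now show that $\rho(\kappa)$ cannot be lowered in Theorems 2 and 3. The instances come from the dual of (4).

Let $\mathcal D$ be the set of pairs $(a,b)=r(m,\sigma)$, where $r,m,\sigma$ are positive rationals and $m^2+\sigma^2=1$. This set is countable and dense in the nonnegative quadrant.

**Lemma 4** *Let $0<\theta<\rho(\kappa)$. There are pairs $(a_j,b_j)=r_j(m_j,\sigma_j)\in\mathcal D$, $j=1,\dots,J$, not necessarily distinct, such that*

$$A^*:=\inf_{c\ge0}\frac1J\sum_jA_c(a_j,b_j)>\theta B^*,\qquad B^*:=\frac1J\sum_jB(a_j,b_j)>0 .$$

*Proof* Note that $B>0$ on $\mathcal D$. Suppose that no such list exists. Then, for every finite $T\subset\mathcal D$ and every nonnegative vector $\nu\in\mathbb R^T$,

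$$\inf_{c\ge0}\sum_{t\in T}\nu_tA_c(t)\le\theta\sum_{t\in T}\nu_tB(t).\tag{10}$$

For rational $\nu$ this is the assumption. Since $A_c\ge0$, the general case follows by approximating each weight with arbitrarily small relative error.

Choose $\theta'$ with $\theta<\theta'<\rho(\kappa)$. The convex hull of the vectors $(A_c(t))_{t\in T}$, $c\ge0$, must meet the open set $\{y:y_t<\theta'B(t)\text{ for all }t\in T\}$. Otherwise a separating hyperplane would have a nonzero nonnegative normal $\nu$ violating (10). Hence some random variable $c_T\ge0$ satisfies $\mathbb EA_{c_T}\le\theta'B$ on $T$.

Let $T$ increase to $\mathcal D$. The inequality at one fixed pair bounds $\mathbb E\,c_T^2$ uniformly, because $A_c(a,b)\ge\eta c^2b^2$. Thus a subsequence of the $c_T$ converges in distribution to some $c$. The function $A_c(a,b)$ is nonnegative and jointly continuous. Fatou's lemma gives $\mathbb EA_c\le\theta'B$ on $\mathcal D$, and a second application extends this to all $a,b\ge0$. So $\theta'$ is admissible, a contradiction. □

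The next construction turns a least squares problem into an instance of (QIP) with one small eigenvalue. Let $u\in\mathbb R^N$, let $W\subset u^\perp$ be a subspace, and define

$$\Psi(w)=\sum_{i=1}^N\big(1-|u_i+w_i|\big)^2+\eta\|w\|^2,\qquad w\in W .$$

For an integer $L\ge1$, put $n=(L+1)N$ and $\hat u=(u,1,\dots,1)\in\mathbb R^n$. Embed $W$ in $\mathbb R^n$ by appending zeros. With $\Pi$ denoting orthogonal projection, set

$$Q=I-(1-\vartheta)\Pi_{\mathbb R\hat u}-\beta\Pi_W,\qquad\vartheta=\frac1{\kappa(L+1)^2}.\tag{11}$$

This matrix has the simple eigenvalue $\vartheta$ and the eigenvalue $1/\kappa$ with multiplicity $\dim W$. Its other eigenvalues equal $1$. Therefore $Q\succ0$ and $\lambda_n\le\kappa\lambda_2$. Also $\vartheta n\le N/L$.

**Lemma 5** *For the matrix (11), and all $y\in\mathbb R^n$, $t\in\mathbb R$ and $w\in W$,*

$$y^TQy\le\|y-t\hat u-w\|^2+\eta\|w\|^2+\vartheta\|y\|^2.\tag{12}$$

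*Moreover,*

$$\gamma\ge\Big(1+\frac{\|u\|^2}{LN}\Big)^{-1}\min_{w\in W}\Psi(w).\tag{13}$$

*Proof* Let $Q^\circ=I-\Pi_{\mathbb R\hat u}-\beta\Pi_W$, so that $Q^\circ\preceq Q\preceq Q^\circ+\vartheta I$. Since $\hat u\perp W$ and $\eta/(1+\eta)=1-\beta$,

$$y^TQ^\circ y=\min_{t\in\mathbb R,\ w\in W}\big\{\|y-t\hat u-w\|^2+\eta\|w\|^2\big\}.$$

This proves (12).

Let $x\in\{-1,1\}^n$, let $x'$ consist of its first $N$ coordinates, and let $(t,w)$ attain the minimum for $y=x$. After negating $x$, $t$ and $w$ if necessary, we have $t\ge0$. Put $U=(\|x'-tu-w\|^2+\eta\|w\|^2)^{1/2}$. Then $x^TQx\ge U^2+LN(1-t)^2$. The triangle and Cauchy–Schwarz inequalities give

$$\Psi(w)\le\|x'-u-w\|^2+\eta\|w\|^2\le\big(U+|1-t|\,\|u\|\big)^2\le\Big(1+\frac{\|u\|^2}{LN}\Big)x^TQx .$$

This proves (13). □

We first treat the lower bound $\ell_k$. The example is a shifted version of the sphere example for the constant $2/\pi$ (see [2]).

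**Theorem 4** *For every $k\ge1$, $\kappa>1$ and $0<\theta<\rho(\kappa)$, there is a positive definite $Q$ with $\lambda_n=\kappa\lambda_{k+1}$ and $\gamma>\theta\ell_k$.*

*Proof* Take the pairs from Lemma 4, and put $\bar b=(J^{-1}\sum_jb_j^2)^{1/2}$ and $\bar r=\max_jr_j$. Fix $\delta>0$.

For large $d>k$, there is a finite multiset $\Omega$ on the sphere of radius $\sqrt d$ in $\mathbb R^d$ such that a uniformly chosen $\omega\in\Omega$ satisfies

$$\mathbb E\,\omega=0,\qquad\mathbb E\,\omega\omega^T=I,\qquad|\mathbb Ef(\alpha^T\omega)-\mathbb Ef(g)|\le\delta$$

for all unit vectors $\alpha$ and all 1-Lipschitz functions $f$. Indeed, the one-dimensional marginals of the uniform measure on this sphere tend to the normal law in Wasserstein distance. Approximate the uniform measure in that distance by a finite multiset, and then symmetrize under coordinate permutations and sign changes.

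Index the $N=J|\Omega|$ coordinates by $(j,\omega)$. Set

$$u_{j,\omega}=a_j,\qquad w^\alpha_{j,\omega}=b_j\,\alpha^T\omega,\qquad W=\{w^\alpha:\alpha\in\mathbb R^d\}.$$

Then $W\perp u$ and $\dim W=d$. For the matrix (11), $\lambda_2=\dots=\lambda_{k+1}=1/\kappa$ and $\lambda_n=1$. Only the first column of $F$ is nonzero, so $Q_{e_1}=Q$ and $\ell_k=s(Q)$.

Let $c=\|\alpha\|$. Expanding the squares gives

$$\frac{\Psi(w^\alpha)}N=\frac1J\sum_j\Big(1+a_j^2+(1+\eta)c^2b_j^2-2\,\mathbb E|a_j+b_j\alpha^T\omega|\Big)\ge A^*-2\delta c\bar b .$$

Also $\Psi(w^\alpha)/N\ge\eta c^2\bar b^2$, which is at least $A^*$ when $c\bar b\ge\sqrt{A^*/\eta}$. Hence (13) gives

$$\frac\gamma N\ge\frac{A^*-2\delta\sqrt{A^*/\eta}}{1+\bar r^2/L}.$$

Let $Y$ be the $n\times(d+1)$ matrix whose row $(j,\omega)$ is $(m_j,\sigma_j\omega^T/\sqrt d)$ and whose last $LN$ rows are $(1,0,\dots,0)$. Then $YY^T\in\mathcal E$. Apply (12) to the first column with $(t,w)=(1,0)$, and to column $l+1$ with $(t,w)=(0,w^{e_l}/\sqrt d)$. Summing over the columns yields

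$$\frac{s(Q)}N\le\frac1J\sum_j\big((1-r_j)^2+\eta b_j^2\big)+\frac1L=B^*+\frac1L .$$

Since $A^*>\theta B^*$, the theorem follows for small $\delta$ and large $L$. □

For computational hardness we use two published results.

**Lemma 6** [5] *For every $\delta\in(0,1)$ there is an integer $d$ for which the following problem is NP-hard. Given a subspace $\mathcal H\subset(\mathbb R^d)^M$, described by rational linear equations, distinguish between:*

- *(Yes) $\mathcal H$ contains a point $(\alpha_1,\dots,\alpha_M)$ in which every $\alpha_i$ is a standard basis vector;*
- *(No) every $\alpha\in\mathcal H$ satisfies $\frac1M\sum_i\|\alpha_i\|_\infty\le\delta\big(\frac1M\sum_i\|\alpha_i\|^2\big)^{1/2}$.*

This is the reduction from Smooth Label Cover in [5, Sect. 3.1], over the reals. The No case is [5, Lemma 3.3] for the identity map $\ell_2^d\to\ell_\infty^d$, with $\tau=\varepsilon=\delta/5$. That map satisfies the three hypotheses of [5, Theorem 3.1]: it is a contraction, it sends standard basis vectors to unit vectors, and $\|\alpha\|_4\ge\|\alpha\|_\infty$.

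**Lemma 7** [7] *Let $Z_1,\dots,Z_d$ be independent centred random variables with total variance $c^2>0$. For every 1-Lipschitz function $f$,*

$$\Big|\mathbb Ef\Big(\sum_lZ_l\Big)-\mathbb Ef(cg)\Big|\le c^{-2}\sum_l\mathbb E|Z_l|^3 .$$

**Theorem 5** *Fix $k\ge1$, $\kappa>1$ and $1\le\theta<\rho(\kappa)$. It is NP-hard to approximate $\gamma$ within the factor $\theta$ for rational positive definite matrices with $\lambda_n\le\kappa\lambda_{k+1}$.*

*Proof* Take the pairs from Lemma 4, with $\bar b$ and $\bar r$ as above. Choose an integer $q$ and maps $\zeta_j:\{1,\dots,q\}\to\{-1,1\}$ with means $m_j$. The functions $\chi_j=(\zeta_j-m_j)/\sigma_j$ have mean $0$ and variance $1$, and $|\chi_j|\le2/\sigma_j$.

Given $\mathcal H$ as in Lemma 6, use $N=MJq^d$ coordinates $(i,j,\omega)$, where $\omega\in\{1,\dots,q\}^d$. Define

$$u_{i,j,\omega}=a_j,\qquad w^\alpha_{i,j,\omega}=b_j\sum_{l=1}^d\alpha_{i,l}\,\chi_j(\omega_l),\qquad W=\{w^\alpha:\alpha\in\mathcal H\}.$$

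Then $W\perp u$. Let $Q$ be given by (11), with $L\ge k$. We have $\lambda_n\le\kappa\lambda_2\le\kappa\lambda_{k+1}$.

In the Yes case, take $\alpha\in\mathcal H$ with $\alpha_i=e_{l(i)}$ for all $i$. Put $x_{i,j,\omega}=\zeta_j(\omega_{l(i)})$, and set the last $LN$ coordinates of $x$ to $1$. Then $(u+w^\alpha)_{i,j,\omega}=r_jx_{i,j,\omega}$ and $\|w^\alpha\|^2=N\bar b^2$. Applying (12) with $(t,w)=(1,w^\alpha)$ gives

$$\gamma/N\le B^*+1/L.\tag{14}$$

In the No case, let $\alpha\in\mathcal H$, $c_i=\|\alpha_i\|$ and $\bar c=(M^{-1}\sum_ic_i^2)^{1/2}$. Since $\mathbb E|\chi_j|^3\le2/\sigma_j$, Lemma 7 gives

$$\mathbb E_\omega\big|a_j+w^\alpha_{i,j,\omega}\big|\le\mathbb E|a_j+c_ib_jg|+2r_j\|\alpha_i\|_\infty .$$

This inequality is trivial when $c_i=0$. The variables $a_j+w^\alpha_{i,j,\omega}$ and $a_j+c_ib_jg$ have the same second moment. Therefore

$$\frac{\Psi(w^\alpha)}N\ge\frac1M\sum_i\Big(\frac1J\sum_jA_{c_i}(a_j,b_j)-4\bar r\|\alpha_i\|_\infty\Big)\ge A^*-4\bar r\delta\bar c .$$

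Also $\Psi(w^\alpha)/N\ge\eta\bar b^2\bar c^2$, which is at least $A^*$ when $\bar b\bar c\ge\sqrt{A^*/\eta}$. By (13),

$$\frac\gamma N\ge\frac{A^*-4\delta(\bar r/\bar b)\sqrt{A^*/\eta}}{1+\bar r^2/L}.\tag{15}$$

Choose $\delta$ small and $L$ large, so that the right side of (15) exceeds $\theta$ times the right side of (14). The numbers $J,q,d,L$ are constants, and both projections in (11) are rational and computable in polynomial time. This completes the reduction when $\kappa$ is rational.

If $\kappa$ is irrational, replace the two eigenvalues $\vartheta$ and $1/\kappa$ in (11) by slightly larger rational constants below $1$. The spectral condition is preserved. The value $\gamma/N$ changes by an arbitrarily small amount, uniformly over the instances, so the gap remains. □

Consequently, no randomized polynomial time algorithm attains a constant ratio below $\rho(\kappa)$ on this class unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

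## 6 Numerical estimates

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\mu=2\Phi-1$. For $m,w\ge0$,

$$\mathbb E|m+wg|=\max_{0\le t\le\infty}\{m\mu(t)+2w\varphi(t)\}.\tag{16}$$

Indeed, the expression in braces equals $\mathbb E[(m+wg)\operatorname{sign}(g+t)]$, and the maximum is attained at $t=m/w$ (at $t=\infty$ if $w=0$).

**Theorem 6** *For every $\kappa>1$,*

$$\max\{\rho_0(\kappa),\,0.423\kappa\}<\rho(\kappa)\le0.45\kappa+0.55 .$$

*Proof* Throughout, $0\le m\le1$ and $\sigma=\sqrt{1-m^2}$.

*Upper bound.* Take the constant $c=0.56$ and put $\Delta=1-\mathbb E|m+c\sigma g|\ge0$. We claim that

$$\Delta\le0.5682\,\sigma^2,\qquad\Delta\le0.5557\,\sigma.\tag{17}$$

Assume (17) for the moment, and let $\tau=0.45$. We have $2(0.5682)=\tau+1-c^2$ and $0.5557^2<\tau(1-c^2)$. For $r\ge0$, the arithmetic–geometric mean inequality then gives

$$2r\Delta\le2r^2\Delta+2r|1-r|\Delta\le(\tau+1-c^2)r^2\sigma^2+\frac\tau\eta(1-r)^2+\eta(1-c^2)r^2\sigma^2 .$$

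At $(a,b)=r(m,\sigma)$ it follows that

$$A_c-B=2r\Delta-(1+\eta)(1-c^2)r^2\sigma^2\le\frac\tau\eta B .$$

Thus $1+0.45(\kappa-1)$ is admissible.

We prove (17) first for $m\le0.35$. The function $\mathbb E|t+g|/\sqrt{1+t^2}$ is nondecreasing for $t\ge0$, since its derivative has the sign of $\mu(t)-2t\varphi(t)\ge0$. Its value at $0$ is $\sqrt{2/\pi}>0.7978$. Hence

$$1-\Delta\ge0.7978\sqrt{1-0.6864\,\sigma^2}.$$

Adding either $0.5682\,\sigma^2$ or $0.5557\,\sigma$ to the right side gives a concave function of $\sigma^2\in[0.8775,1]$. The endpoint values exceed $1.001$ and $1.014$ in the first case, and $1.023$ and $1.002$ in the second. This proves (17) in this range.

For $m\ge0.35$ we have $\sigma<0.937$, so the first inequality in (17) implies the second. By (16), it suffices to find $t$, $f_1\le\mu(t)$ and $0\le f_2\le2c\varphi(t)$ such that

$$h(m):=f_1m+f_2\sqrt{1-m^2}+0.5682(1-m^2)\ge1 .$$

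The function $h$ is concave, so on an interval only the endpoints need checking. Table 1 covers $[0.35,1]$ and completes the proof of (17).

**Table 1** Verification of $h\ge1$ (values of $h$ are rounded down)

| Interval | $t$ | $f_1$ | $f_2$ | $h$ at left end | $h$ at right end |
|---|---|---|---|---|---|
| $[0.35,0.46]$ | 0.80 | 0.5762 | 0.3244 | 1.0041 | 1.0010 |
| $[0.46,0.54]$ | 1.05 | 0.7062 | 0.2574 | 1.0013 | 1.0005 |
| $[0.54,0.60]$ | 1.25 | 0.7887 | 0.2045 | 1.0005 | 1.0004 |
| $[0.60,0.67]$ | 1.45 | 0.8529 | 0.1561 | 1.0002 | 1.0004 |
| $[0.67,0.76]$ | 1.80 | 0.9281 | 0.0884 | 1.0005 | 1.0028 |
| $[0.76,1]$ | $\infty$ | 1 | 0 | 1.000007 | 1 |

*Lower bounds.* Evaluate (3) at $(a,b)=\beta(m,\sigma)$. There $B=(1-\beta m^2)/\kappa$ and, with $w=c\sigma$,

$$A_c=1+\beta^2m^2-\beta\big(2\,\mathbb E|m+wg|-w^2\big).$$

By (16) and the inequality $4w\varphi-w^2\le4\varphi^2$,

$$\rho(\kappa)\ge\kappa\,\frac{1+\beta^2m^2-\beta K(m)}{1-\beta m^2},\qquad K(m)=\max_{0\le t\le\infty}\Big\{2m\mu(t)+\frac2\pi e^{-t^2}\Big\}.\tag{18}$$

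Let $m\to0$. Comparison with $t=0$ shows that a maximizing $t$ satisfies $1-e^{-t^2}\le\pi m\min\{1,t\}$, so $t=\mathcal O(m)$. Since $2m\mu(t)\le m^2+\mu(t)^2\le m^2+2t^2/\pi$, we get $K(m)\le2/\pi+m^2+\mathcal O(m^4)$. Now (18) yields

$$\rho(\kappa)\ge\rho_0(\kappa)+\kappa\beta^2\Big(1-\frac2\pi\Big)m^2-\mathcal O(m^4).$$

For small $m>0$ this exceeds $\rho_0(\kappa)$.

Finally, let $f=\varphi^2/(1-\Phi)$. Then $(\log f)''(t)=-1-\operatorname{Var}(g\mid g>t)\le-1$. At $t=0.6$ we have $f<0.4049$ and $|(\log f)'|<0.016$. Hence

$$f(t)\le0.4049\,e^{0.016^2/2}<0.405\qquad\text{for all }t .$$

For $m=0.405$ this says that $4\varphi^2\le2m(1-\mu)$, so $K(m)\le2m$. By (18),

$$\rho(\kappa)\ge\kappa\,\frac{(1-\beta m)^2}{1-\beta m^2}\ge\kappa\,\frac{1-m}{1+m}>0.423\kappa ,$$

where the middle inequality holds because $(1-\beta m)^2/(1-\beta m^2)$ decreases in $\beta\in[0,1]$. □

## 7 Conclusions

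For positive semidefinite instances of (QIP) with $0<\lambda_n\le\kappa\lambda_{k+1}$, where $k\ge1$ and $\kappa>1$ are fixed, the threshold for randomized polynomial time approximation is $\rho(\kappa)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without any complexity assumption, the same number is the exact worst case ratio of the lower bound $\ell_k$, which is never weaker than the bound of [13]. For $k=1$, this determines the worst case ratio of the standard semidefinite relaxation in terms of $\lambda_n/\lambda_2$.

We have not found a closed form for $\rho(\kappa)$, and our algorithm, unlike that of [13], is randomized. A closed form and a deterministic algorithm with the same running time remain open.
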